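# On the Number of Measurements for Unbiased Sparse Estimation with Correlated Sensing Matrix Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

An $s$-sparse vector in $\mathbb R^n$ is measured through an $m\times n$ matrix $\mathbf A$ corrupted by an unobserved Gaussian perturbation with known nonsingular covariance. For i.i.d. perturbation, Tang, Chen and Gu derived the constrained Cramér–Rao bound (CCRB). In their model, however, no globally unbiased estimator exists when $m<n$ and $s\ge3$. This paper determines how far correlation in the perturbation can reduce $m$.

Without measurement noise, and for $2\le s=o(n^{1/8}/\sqrt{\ln n})$, the least $m$ for which some sensing matrix and some covariance admit a globally unbiased estimator is $(1+o(1))\sqrt{2n}$. The normalized covariance can be chosen within distance $1/n$ of the identity. For fixed $s$ and perturbation standard deviation in $[1/n,1]$, asymptotically the same number of measurements lets a single unbiased estimator attain the CCRB up to a factor $1+o(1)$, at every vector with $s$ nonzero entries and worst case entry SNR at least $\ln^7n$. With measurement noise, exact unbiasedness requires $m\ge n$, but both results hold for unbiasedness up to a scalar gain. If a sufficiently large finite number of snapshots is available, such estimators exist for almost every covariance, provided that $\mathrm{spark}(\mathbf A)>2s$ and $\mathrm{rank}(\mathbf A)+m(m+1)/2\ge n+s-2$.

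## 1 Introduction

Lower bounds for unbiased estimators are common benchmarks in sparse recovery. Suppose that a sparse vector $\mathbf x\in\mathbb R^n$ is observed as

$$\mathbf y=(\mathbf A+\mathbf E)\mathbf x+\mathbf n,\tag{1}$$

where $\mathbf A\in\mathbb R^{m\times n}$ is known, $\mathbf E$ is an unobserved perturbation, and $\mathbf n$ is measurement noise.

For $\mathbf E=\mathbf 0$, the constrained Cramér–Rao bound (CCRB) was obtained in [2], and the Barankin bound was studied in [3], [4]. Reference [2] also showed that an underdetermined matrix admits no finite variance estimator that is unbiased at all sparse vectors.

A random perturbation makes the noise variance depend on $\mathbf x$, so the noise carries information [5]. Tang, Chen and Gu [1] quantified this effect for sparse vectors and i.i.d. Gaussian $\mathbf E$. The Fisher information matrix (FIM) gains a term of rank one, which lowers the CCRB by a fraction $O(1/s)$ for well-conditioned matrices. They suggested that the perturbation might be exploited, and they left open the bounds for globally unbiased estimators with a general sensing matrix.

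Their Theorem 2 allows a possibility that is absent when $\mathbf E=\mathbf 0$: the FIM can be nonsingular although $\mathbf A$ is rank deficient. This raises two questions. How many measurements can a Gaussian perturbation save while a globally unbiased estimator still exists? Must such an estimator then perform worse than the CCRB?

The contributions of this paper are as follows. They are summarized here for $\mathbf n=\mathbf 0$ and $s\ge2$.

- Every nondegenerate Gaussian perturbation requires $m>\sqrt{2n}-3/2$. An i.i.d. perturbation saves at most one measurement (Theorem 1).
- For $s=o(n^{1/8}/\sqrt{\ln n})$, a designed matrix with $(1+o(1))\sqrt{2n}$ rows and a designed, very weak correlation admit a globally unbiased estimator (Theorem 2).
- For fixed $s$, such an estimator can asymptotically attain the CCRB of [1], including its second term, at vectors of maximal support and polylogarithmic SNR. The perturbation standard deviation is assumed to lie in $[1/n,1]$ (Theorem 3).
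- With sufficiently many snapshots, almost every covariance admits an unbiased estimator, provided that $\mathrm{spark}(\mathbf A)>2s$ and the necessary dimension count holds with $s-2$ to spare (Theorem 4).

Several ingredients are known. The lower bound adapts the singular FIM argument of [2], [6]. That a covariance matrix can encode order $m^2$ unknowns is familiar from array processing [7], [8], where source powers and locations are inferred from many snapshots. In Theorems 2 and 3, signed amplitudes are instead estimated without bias from one snapshot. The construction uses perfect hash families [9] and a quantitative form of the Dedekind–Mertens lemma [10]. Products of sign functions were used as unbiased estimators of zero in [3, Theorem 2].

Section 2 gives the model, and Section 3 proves the lower bound. Section 4 presents the construction and its performance. Section 5 treats generic covariances, and Section 6 concludes. The longer proofs are given in the Appendices.

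### Notation

The identity matrix is $\mathbf U$, and its $k$th column is $\mathbf e_k$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A subscript $S$ selects the entries or columns indexed by $S$. The spark of a matrix is the least number of linearly dependent columns. For a polynomial $P$, $\|P\|_{\mathrm c}$ is the sum of the absolute values of its coefficients; this norm is submultiplicative. Monomials are written with multi-indices.

## 2 Problem Setting

The parameter lies in the set $\mathcal X_s$ of vectors with at most $s$ nonzero entries, where $2\le s\le n/2$. In (1), $\mathbf n\sim\mathcal N(\mathbf 0,\sigma_n^2\mathbf U)$ is independent of $\mathbf E$, and $\sigma_n\ge0$. The entries of $\mathbf E$ are jointly Gaussian with zero mean and

$$\mathbb E[E_{pi}E_{qj}]=\sigma_e^2(\mathbf K_{pq})_{ij},\qquad\sigma_e>0.$$

The $mn\times mn$ block matrix $\mathbf K=(\mathbf K_{pq})$ is positive definite. The quantities $\mathbf A,\mathbf K,\sigma_e,\sigma_n$ are known. Thus

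$$\mathbf y\sim\mathcal N(\mathbf A\mathbf x,\boldsymbol\Sigma(\mathbf x)),\qquad \Sigma_{pq}(\mathbf x)=\sigma_e^2\mathbf x^{\mathrm T}\mathbf K_{pq}\mathbf x+\sigma_n^2\delta_{pq}.\tag{2}$$

The model of [1] is $\mathbf K=\mathbf U$, which will be called *white*. Put

$$\sigma_{\mathbf x}^2=\sigma_e^2\|\mathbf x\|^2+\sigma_n^2,\qquad \nu=\sigma_n^2/\sigma_{\mathbf x}^2.$$

Independent copies of $\mathbf y$ are called *snapshots*. One snapshot is available unless stated otherwise.

An estimator is a Borel function of the data that is integrable under every $\mathbf x\in\mathcal X_s$. It is *unbiased* if $\mathbb E\hat{\mathbf x}=\mathbf x$ throughout $\mathcal X_s$. It is *unbiased up to a gain* if, for every nonzero $\mathbf x\in\mathcal X_s$, its mean is $g(\mathbf x)\mathbf x$ with a scalar $g(\mathbf x)>0$. Its mean squared error is $\mathrm{mse}(\hat{\mathbf x})=\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2$.

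Suppose that the support $S$ of $\mathbf x$ has size $s$ and that $\mathrm{spark}(\mathbf A)>2s$. By [1, Theorem 1], the CCRB for white perturbation is

$$\mathrm{CCRB}=\sigma_{\mathbf x}^2\left[\mathrm{tr}\,\mathbf G-\frac{2m\sigma_e^4\|\mathbf G\mathbf x_S\|^2}{\sigma_{\mathbf x}^2+2m\sigma_e^4\mathbf x_S^{\mathrm T}\mathbf G\mathbf x_S}\right],\qquad \mathbf G=(\mathbf A_S^{\mathrm T}\mathbf A_S)^{-1}.\tag{3}$$

As in [1], the worst case entry SNR is $\beta=x_{\min}^2/\sigma_{\mathbf x}^2$, where $x_{\min}=\min_{j\in S}|x_j|$.

## 3 The Lower Bound on the Number of Measurements

Let $\Gamma$ be the set of row pairs $p<q$ with $\mathbf K_{pq}\ne\mathbf 0$.

**Theorem 1.** *Suppose that some estimator based on finitely many snapshots is unbiased up to a gain.*

*(a) One has $\mathrm{rank}(\mathbf A)+m+|\Gamma|\ge n$. In particular, $m(m+3)/2\ge n$, and hence $m>\sqrt{2n}-3/2$.*

*(b) If the columns of $\mathbf E$ are independent, then $\mathrm{rank}(\mathbf A)\ge n-1$. If $\mathbf E$ is white and $s\ge3$, then $\mathrm{rank}(\mathbf A)=n$.*

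*(c) If $\sigma_n>0$ and the estimator is unbiased, then $\mathrm{rank}(\mathbf A)=n$.*

*Proof.* Let $F(\boldsymbol\mu,\boldsymbol\Sigma)$ be the mean of the estimator when the snapshots have law $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$. Put $\Phi(\mathbf x)=(\mathbf A\mathbf x,\boldsymbol\Sigma(\mathbf x))$.

For nonzero $\mathbf x\in\mathcal X_s$ one has $\boldsymbol\Sigma(2\mathbf x)\succ\boldsymbol\Sigma(\mathbf x)\succ0$. The Gaussian densities with parameters near $\Phi(\mathbf x)$, and each of their parameter derivatives, are therefore dominated by a multiple of the density at $2\mathbf x$. Hence $F$ is smooth near $\Phi(\mathbf x)$.

Suppose that $\mathbf x\ne\mathbf 0$ has fewer than $s$ nonzero entries. Every line $\mathbf x+t\mathbf e_k$ then lies in $\mathcal X_s$. Near $\mathbf x$, the gain on these lines agrees with the smooth function $\tilde g(\mathbf z)=\mathbf z^{\mathrm T}F(\Phi(\mathbf z))/\|\mathbf z\|^2$. Differentiating along them gives

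$$D(F\circ\Phi)(\mathbf x)=g(\mathbf x)\mathbf U+\mathbf x\,\nabla\tilde g(\mathbf x)^{\mathrm T}.$$

Any $\mathbf h$ with $D\Phi(\mathbf x)\mathbf h=0$ is thus a multiple of $\mathbf x$. But the covariance component of $D\Phi(\mathbf x)\mathbf x$ is $2(\boldsymbol\Sigma(\mathbf x)-\sigma_n^2\mathbf U)\ne\mathbf 0$. Consequently $D\Phi(\mathbf x)$ is injective. Its rank is at most $\mathrm{rank}(\mathbf A)+m+|\Gamma|$, which proves (a).

If the columns are independent, then $\boldsymbol\Sigma(\mathbf x)$ is an affine function of $x_1^2,\dots,x_n^2$. Hence $D\Phi(\mathbf e_1)$ annihilates every $\mathbf h\in\ker\mathbf A$ with $h_1=0$, and so $\dim\ker\mathbf A\le1$. In the white case,

$$D\Phi(\mathbf x)\mathbf h=(\mathbf A\mathbf h,\ 2\sigma_e^2(\mathbf x^{\mathrm T}\mathbf h)\mathbf U).$$

Every $\mathbf h$ is orthogonal to some nonzero 2-sparse vector, so $s\ge3$ forces $\ker\mathbf A=\{\mathbf 0\}$. This proves (b).

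If $\sigma_n>0$, comparison with any nonzero parameter shows that $F$ is also smooth near $\Phi(\mathbf 0)$. Unbiasedness gives $D(F\circ\Phi)(\mathbf 0)=\mathbf U$, while $D\Phi(\mathbf 0)\mathbf h=(\mathbf A\mathbf h,\mathbf 0)$. This proves (c). ∎

For white perturbation and unbiased estimators of finite variance, (b) and (c) can also be read from [1, Theorem 2].

### 3.1 Gap between Local and Global Unbiasedness

A nonsingular FIM does not guarantee an unbiased estimator. Take white perturbation, $\sigma_n=0$, $s=2$, and $\mathbf A=[\mathbf U,\mathbf a]$, where $\mathbf a=(1,\dots,1)^{\mathrm T}/\sqrt m$ and $m\ge4$. The kernel of $\mathbf A$ is spanned by a vector without zero entries. The FIM is therefore nonsingular at each nonzero 1-sparse vector, and the CCRB is finite on $\mathcal X_2\setminus\{\mathbf 0\}$.

Suppose that an unbiased estimator exists, and let $F(\boldsymbol\mu,v)$ be the mean of its last entry under $\mathcal N(\boldsymbol\mu,v\mathbf U)$. Then

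$$F\big(t\mathbf e_l+r\mathbf a,\ \sigma_e^2(t^2+r^2)\big)=r,\qquad l=1,\dots,m.$$

Differentiation at $(t,r)=(0,1)$ gives, in turn, $\partial_lF=0$, $\partial_vF=1/(2\sigma_e^2)$ and $\partial_l^2F=-1$. This contradicts the heat equation $\partial_vF=\frac12\sum_l\partial_l^2F$. Sharpness of Theorem 1 thus requires an actual estimator.

## 4 The Matching Construction

The idea is to store products of entries of $\mathbf x$ with linear forms in $\mathbf x$ in the off-diagonal entries of $\boldsymbol\Sigma(\mathbf x)$. The linear forms are measured separately and divided out. Any single form vanishes at some nonzero sparse vector, so several are needed, and storing all the products would be too costly. Storing only block convolutions takes $(1+o(1))n$ entries and still permits exact division.

For an integer $L\ge1$, define

$$H=\lceil2s\log_2n\rceil,\qquad R=4s^2H,\qquad d=HL,$$

$$M=\lceil n/L\rceil(L+R-1),\qquad m_c=\lceil\sqrt{2M}\rceil+1.$$

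**Theorem 2.** *There are a matrix $\mathbf A$ with $m=m_c+R+13d$ rows and $\mathrm{spark}(\mathbf A)>2s$, and a matrix $\mathbf K$ satisfying*

$$\mathbf K_{pp}=\mathbf U\ \text{ for all }p,\qquad\|\mathbf K-\mathbf U\|_F\le1/n,\tag{4}$$

*with the following property. For all $\sigma_e>0$ and $\sigma_n\ge0$, some estimator $\hat{\mathbf x}_0$ has finite MSE throughout $\mathcal X_s$ and is unbiased up to the gain*

$$g_0=\sum_{j=d}^{2d}\binom{2d}{j}(1-\nu)^j\nu^{2d-j},\qquad 1-(4\nu)^d\le g_0\le1.\tag{5}$$

*When $\sigma_n=0$, it is unbiased.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Let $2\le s=o(n^{1/8}/\sqrt{\ln n})$ and $\sigma_n=0$. The least $m$ for which some $\mathbf A$ and $\mathbf K$ admit an unbiased estimator is $(1+o(1))\sqrt{2n}$. For every $\sigma_n\ge0$, the same holds for unbiasedness up to a gain.*

*Proof.* The assumption gives $RH=o(\sqrt n)$. Take $L=\lceil(R\sqrt n/H)^{1/2}\rceil$. Then $R/L\to0$ and $R+d=o(\sqrt n)$, so $M=(1+o(1))n$. Apply Theorems 1 and 2. ∎

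### 4.1 Attaining the CCRB

The variance of $\hat{\mathbf x}_0$ may be very large. It can nevertheless be used to correct the bias of an efficient estimator, in such a way that the correction is rarely applied.

**Theorem 3.** *Fix $s\ge2$ and $0<\kappa_1\le\kappa_2$, and let $n\to\infty$. Let $\mathbf A_0$ be any matrix with $m_0\le n$ rows such that*

$$\kappa_1\|\mathbf z\|^2\le\|\mathbf A_0\mathbf z\|^2\le\kappa_2\|\mathbf z\|^2,\qquad\mathbf z\in\mathcal X_s.\tag{6}$$

*One can append $(1+O(1/\ln n))\sqrt{2n}$ rows to obtain a matrix $\mathbf A$ with $\mathrm{spark}(\mathbf A)>2s$ and $\|\mathbf A\mathbf z\|^2=(1+O(1/\ln n))\|\mathbf A_0\mathbf z\|^2$ on $\mathcal X_s$, and choose $\mathbf K$ satisfying (4), so that the following holds. For all $\sigma_e\in[1/n,1]$ and $\sigma_n\ge0$, there is an estimator $\hat{\mathbf x}$ such that:*

*(a) It has finite MSE throughout $\mathcal X_s$ and is unbiased up to a gain in $[g_0,1]$, where $g_0$ is given by (5) with $L=\lceil\ln^2n\rceil$. When $\sigma_n=0$, it is unbiased.*

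*(b) At every $\mathbf x$ with $s$ nonzero entries and $\beta\ge\ln^7n$,*

$$\mathrm{mse}(\hat{\mathbf x})=(1+o(1))\,\mathrm{CCRB},$$

*where the CCRB is (3). The error term is uniform in $\mathbf A_0,\mathbf x,\sigma_e,\sigma_n$.*

*Proof.* See Appendix B. ∎

Condition (6) is the restricted isometry type assumption of [1]. For fixed $s$, matrices satisfying it with $m_0=O(\ln n)$ exist [11]. Efficiency is therefore possible with $m=(1+o(1))\sqrt{2n}$ in total. The estimator uses no prior knowledge of $\mathbf x$ or its support.

### 4.2 Further Analysis of the Construction

Under the conditions of Theorem 3(b), expression (3) is also asymptotically the CCRB of the correlated model. Indeed, the FIM of (2) satisfies

$$\mathbf h^{\mathrm T}\mathbf J\mathbf h=\|\boldsymbol\Sigma^{-1/2}\mathbf A\mathbf h\|^2+\tfrac12\|\boldsymbol\Sigma^{-1/2}(\partial_{\mathbf h}\boldsymbol\Sigma)\boldsymbol\Sigma^{-1/2}\|_F^2.$$

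By (4), $\boldsymbol\Sigma$ and $\partial_{\mathbf h}\boldsymbol\Sigma$ differ from their white counterparts by at most $\sigma_{\mathbf x}^2/n$ and $2\sigma_{\mathbf x}\|\mathbf h\|/n$ in Frobenius norm. By (6), the two quadratic forms then agree up to a factor $1+O(1/n)$ for $\mathbf h$ supported on $S$.

This limits how far the CCRB can be improved. Take $\sigma_n=0$, $s\ge3$, and a matrix from Theorem 3 with $m<n$. At $\mathbf K=\mathbf U$ there is no unbiased estimator. Yet a lower bound for unbiased estimators that is valid for all $\mathbf K$ satisfying (4) cannot exceed $(1+o(1))\mathrm{CCRB}$ at the vectors of Theorem 3(b). For $m\le\sqrt{2n}-3/2$, by contrast, nonexistence persists for every $\mathbf K$.

## 5 Generic Perturbation Covariance

The covariance in Section 4 is specially designed. With several snapshots, no design is needed.

**Theorem 4.** *Let $\mathrm{spark}(\mathbf A)>2s$. In each case below, some estimator based on finitely many snapshots has finite MSE throughout $\mathcal X_s$, is unbiased up to a gain, and is unbiased when $\sigma_n=0$.*

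*(a) A set $\Gamma$ of row pairs satisfies*

$$\mathrm{rank}(\mathbf A)+m+|\Gamma|\ge n+s-2,$$

*and $\mathbf K$ lies outside a Lebesgue null subset of the positive definite matrices whose off-diagonal blocks vanish outside $\Gamma$.*

*(b) The perturbation is white, $s=2$, and $\ker\mathbf A$ is spanned by a vector without zero entries.*

*Proof.* See Appendix C. ∎

For $s=2$, the count in (a) is exactly the necessary count of Theorem 1(a). Now fix $s$, let $n$ be large and $\sigma_n=0$, and allow finitely many snapshots. Theorems 1 and 4, with a generic $\mathbf A$, give the following minimum numbers of rows over each class of perturbations.

| Perturbation | Least $m$ admitting an unbiased estimator |
|---|---|
| White, $s\ge3$ | $n$ |
| White, $s=2$ | $n-1$ |
| Independent rows | $n/2+O(1)$ |
| Arbitrary correlation | $\sqrt{2n}+O(1)$ |

## 6 Conclusion

For $2\le s=o(n^{1/8}/\sqrt{\ln n})$ and no measurement noise, a suitable Gaussian perturbation reduces the number of measurements needed for unbiased sparse estimation from $n$ to $(1+o(1))\sqrt{2n}$, and no further reduction is possible. Under the conditions of Theorem 3, the CCRB is already attainable at this threshold.

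Two questions remain. First, Theorem 4 gives no bound on the number of snapshots, and it is not known here whether one suffices for a generic covariance. Second, at vectors of nonmaximal support, the proof of Theorem 3 bounds $\mathrm{mse}/\sigma_{\mathbf x}^2$ only by $\exp(O(\ln^3n\ln\ln n))$. The smallest MSE at those vectors near the threshold is undetermined.

## Appendix A: Proof of Theorem 2

### A.1 The sensing matrix and the covariance

A uniformly random map $\{1,\dots,n\}\to\{1,\dots,4s^2\}$ fails to be injective on a given $2s$-set with probability less than $1/2$. Since $\binom n{2s}2^{-H}<1$, there are maps $\phi_1,\dots,\phi_H$ such that every set of size at most $2s$ is mapped injectively by at least one of them.

Define $(\mathbf B_h\mathbf x)_i=\sum_{\phi_h(j)=i}x_j$, and stack the $\mathbf B_h$ into an $R\times n$ matrix $\mathbf B$. Every $2s$-sparse $\mathbf z$ satisfies

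$$\|\mathbf B_h\mathbf z\|=\|\mathbf z\|\ \text{ for some }h,\qquad\|\mathbf z\|^2\le\|\mathbf B\mathbf z\|^2\le2sH\|\mathbf z\|^2.\tag{7}$$

Write $\boldsymbol\ell=\mathbf B\mathbf x$. Split $\mathbf x$ into blocks of length $L$, padding the last with zeros, and convolve each block with $\boldsymbol\ell$. The resulting entries are $M$ quadratic forms $c_t(\mathbf x)=\mathbf x^{\mathrm T}\mathbf C_t\mathbf x$. Each $\mathbf C_t$ can be taken symmetric, and its entries then lie in $[0,1]$.

Put $\alpha=1/\ln n$ and $\theta=1/(m_cn^2)$. The matrix $\mathbf A$ has three groups of rows: $\alpha\mathbf B$, then $13d$ zero rows, then $m_c$ zero rows. Since $\binom{m_c}2\ge M$, each $t$ can be assigned its own pair $p_t<q_t$ in the last group. Set

$$\mathbf K_{p_tq_t}=\mathbf K_{q_tp_t}=\theta\mathbf C_t.$$

Let the diagonal blocks be $\mathbf U$ and all remaining blocks be zero. Then $\|\mathbf K-\mathbf U\|_F\le\theta m_cn=1/n$, so (4) holds and $\mathbf K\succ0$. The spark condition follows from (7).

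The three groups of measurements are independent. They provide, respectively,

$$\mathbf u\sim\mathcal N(\boldsymbol\ell,\alpha^{-2}\sigma_{\mathbf x}^2\mathbf U),\qquad W\sim\sigma_{\mathbf x}^2\chi^2_{13d},\qquad\hat c_t=\frac{y_{p_t}y_{q_t}}{\theta\sigma_e^2}.$$

Here $\mathbf u$ is the first group divided by $\alpha$, $W$ is the squared norm of the second group, and $\mathbb E\hat c_t=c_t(\mathbf x)$.

### A.2 Exact division

The following lemma is the Dedekind–Mertens identity with a bound on its coefficients.

**Lemma 1.** *Let $\xi(z)=\sum_{k<L}\xi_kz^k$, $\ell(z)=\sum_{r<R}\ell_rz^r$, and $c(z)=\xi(z)\ell(z)=\sum_tc_tz^t$. For each $k$ and each monomial $\boldsymbol\ell^\gamma$ of degree $L$, there are real homogeneous polynomials $P_t$ of degree $L-1$ such that*

$$\boldsymbol\ell^\gamma\xi_k=\sum_tc_tP_t(\boldsymbol\ell),\qquad\sum_t\|P_t\|_{\mathrm c}\le C_{L,R}:=L(L+R)(LR^2)^{L-1}.$$

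*Proof.* Partition the $LR$th roots of unity into the $L$ cosets $Z_1,\dots,Z_L$ of the $R$th roots of unity. For any nodes $z_j\in Z_j$, Lagrange interpolation of $\xi$ gives

$$\xi_k\prod_{j=1}^L\ell(z_j)=\sum_{j=1}^L\lambda_{jk}\,c(z_j)\prod_{i\ne j}\ell(z_i),\tag{8}$$

where $\lambda_{jk}$ is the coefficient of $z^k$ in $\prod_{i\ne j}(z-z_i)/(z_j-z_i)$. Distinct nodes are at distance at least $4/(LR)$, so $|\lambda_{jk}|\le(LR)^{L-1}$. As a polynomial in the $c_t$ and $\ell_r$, the right side of (8) therefore has coefficient norm at most $C_{L,R}$.

For each $j$ one has $\ell_r=R^{-1}\sum_{z\in Z_j}z^{-r}\ell(z)$. Write $\boldsymbol\ell^\gamma=\ell_{r_1}\cdots\ell_{r_L}$. Multiply (8) by $\prod_jz_j^{-r_j}$, average over all choices of nodes, and take real parts of the coefficients. ∎

Introduce a variable $N$, and let $Q_h(\boldsymbol\ell)$ be the sum of squares of the entries of $\boldsymbol\ell$ that belong to $\mathbf B_h$. Consider

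$$N^d-\prod_{h=1}^H\big(N^L-Q_h(\boldsymbol\ell)^L\big).\tag{9}$$

By (7), this equals $\|\mathbf x\|^{2d}$ when $\mathbf x\in\mathcal X_s$, $N=\|\mathbf x\|^2$ and $\boldsymbol\ell=\mathbf B\mathbf x$. Its coefficient norm is at most $(1+(4s^2)^L)^H$, and each of its monomials has degree at least $L$ in $\boldsymbol\ell$.

Multiply (9) by $x_k$ and apply Lemma 1 to a factor of degree $L$ in each monomial. This gives

$$\|\mathbf x\|^{2d}x_k=\sum_tc_t(\mathbf x)P_{k,t}(\boldsymbol\ell,N),\qquad\mathbf x\in\mathcal X_s.\tag{10}$$

Each monomial $\boldsymbol\ell^\gamma N^i$ in $P_{k,t}$ satisfies $|\gamma|+2i=2d-1$, and

$$\sum_t\|P_{k,t}\|_{\mathrm c}\le(1+(4s^2)^L)^H\,C_{L,R}.\tag{11}$$

### A.3 The estimator

If $\sigma_{\mathbf x}=0$, then $\mathbf x=\mathbf 0$ and $\mathbf y=\mathbf 0$. The estimator is defined to be zero whenever $W=0$, which covers this case. Assume now that $\sigma_{\mathbf x}>0$, and put $\tau=\sigma_{\mathbf x}^2/\sigma_e^2$, so that $N=\tau(1-\nu)$.

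The number $1-g_0$ is the probability that a binomial variable with parameters $2d,\nu$ exceeds $d$. This gives the inequalities in (5). Also $g_0>0$ for $\mathbf x\ne\mathbf 0$. Write $g_0=(1-\nu)^d\varphi(\nu)$, where $\deg\varphi\le d$ and $\|\varphi\|_{\mathrm c}\le8^d$. By (10),

$$g_0x_k=\tau^{-d}\varphi(\nu)\sum_tc_t(\mathbf x)P_{k,t}\big(\boldsymbol\ell,\tau(1-\nu)\big).\tag{12}$$

The Hermite identity for a Gaussian variable states that

$$\ell_r^j=\sum_{i\le j/2}\frac{j!}{i!\,(j-2i)!}\left(-\frac{\sigma_e^2\tau}{2\alpha^2}\right)^i\mathbb E\,u_r^{j-2i}.$$

Substitute this into (12), using the independence of the entries of $\mathbf u$. The result is a finite expansion

$$g_0x_k=\sum_{t,\delta,j}b_{k,t,\delta,j}\;c_t(\mathbf x)\,\mathbb E[\mathbf u^\delta]\,\tau^{-a}\nu^j,\qquad a=\frac{|\delta|+1}2.\tag{13}$$

Here $a$ is an integer in $[1,d]$, $0\le j\le2d$, and the coefficients do not depend on $\mathbf x$.

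Put $D=13d$ and $p=a+j\le3d$, and define

$$T_{a,j}=\sigma_e^{2a}\sigma_n^{2j}\,W^{-p}\prod_{i=1}^p(D-2i).$$

The inverse moments of the chi-squared distribution give

$$\mathbb ET_{a,j}=\tau^{-a}\nu^j,\qquad\mathbb ET_{a,j}^2=\tau^{-2a}\nu^{2j}\prod_{i=1}^p\frac{D-2i}{D-2p-2i}\le13^{3d}\tau^{-2a}.$$

Finally, set

$$(\hat{\mathbf x}_0)_k=\sum_{t,\delta,j}b_{k,t,\delta,j}\;\hat c_t\,\mathbf u^\delta\,T_{a,j}.$$

The three random factors in each term are independent and square integrable. By (13), the estimator has mean $g_0\mathbf x$ and finite MSE. This proves Theorem 2. ∎

### A.4 A variance bound

**Lemma 2.** *For fixed $s$, $L=\lceil\ln^2n\rceil$ and $\sigma_e\le1$,*

$$\mathbb E\|\hat{\mathbf x}_0\|^2\le\tau\exp\big(O(\ln^3n\ln\ln n)\big)$$

*uniformly over $\mathbf x\in\mathcal X_s$, $\sigma_e$ and $\sigma_n$.*

*Proof.* Here $d=\Theta(\ln^3n)$. Since $\sum_ij!/(2^ii!(j-2i)!)\le j!$, it follows from (11) that

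$$\sum_{t,\delta,j}|b_{k,t,\delta,j}|\le16^d\,(2d)!\,\alpha^{-2d}\sum_t\|P_{k,t}\|_{\mathrm c}=\exp(O(d\ln d)).$$

Both $\|\mathbf x\|^2$ and $\sigma_{\mathbf x}^2$ are at most $\tau$. Hölder's inequality and Gaussian moment bounds give

$$\|\hat c_t\|_{L^2}\le\sqrt3\,\tau/\theta,\qquad\|\mathbf u^\delta\|_{L^2}\le\big(\sqrt s+2\sqrt d/\alpha\big)^{|\delta|}\tau^{|\delta|/2}.$$

Each product $\hat c_t\mathbf u^\delta T_{a,j}$ therefore has $L^2$ norm at most $\sqrt\tau\exp(O(d\ln d))$. Summing over the terms and over $k$ proves the lemma. ∎

## Appendix B: Proof of Theorem 3

Write $v=\sigma_{\mathbf x}^2$. The estimator below is set to zero at $\mathbf y=\mathbf 0$, so $v>0$ may be assumed. Note that $\|\mathbf x\|^2\le\tau$ and $v\le\tau\le n^2v$. Implied constants depend only on $s,\kappa_1,\kappa_2$.

Append to $\mathbf A_0$ the matrix of Theorem 2 with $L=\lceil\ln^2n\rceil$, and three further copies of $\alpha\mathbf B$. Keep the correlations of Appendix A and introduce no others. Since $R/L=O(1/\ln n)$, the number of added rows is

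$$m_c+4R+13d=(1+O(1/\ln n))\sqrt{2n}.$$

By (7), the added signal energy is $4\alpha^2\|\mathbf B\mathbf z\|^2=O(\|\mathbf z\|^2/\ln n)$ on $\mathcal X_s$.

Let $\mathbf y_0$ be the measurements from $\mathbf A_0$, and let $\mathbf y_c$ be those from the $m_c$ correlated rows. The three further groups provide independent copies $\mathbf u',\mathbf u'',\mathbf u'''$ of $\mathbf u$.

### B.1 The estimator

Let $\tilde{\mathbf x}$ minimize $\|\mathbf u'-\mathbf B\mathbf z\|$ over $\mathcal X_s$. Let $\tilde S$ be an $s$-set containing its support. Ties are resolved by a fixed order. In this appendix, put $\mathbf G=(\mathbf A_{0,\tilde S}^{\mathrm T}\mathbf A_{0,\tilde S})^{-1}$, and define

$$\mathbf w=\mathbf G\mathbf A_{0,\tilde S}^{\mathrm T}\mathbf y_0,\qquad\hat v=\frac{\|\mathbf y_0-\mathbf A_{0,\tilde S}\mathbf w\|^2+\|\mathbf y_c\|^2}{m_0-s+m_c},$$

$$Z=\sigma_e^2\big(\|\mathbf w\|^2-\hat v\,\mathrm{tr}\,\mathbf G\big)+\sigma_n^2-\hat v,\qquad\mathbf f(\mathbf z)=\frac{m\sigma_e^2\mathbf G\mathbf z}{\sigma_{\mathbf z}^2+2m\sigma_e^4\mathbf z^{\mathrm T}\mathbf G\mathbf z}.$$

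Let $\hat{\mathbf x}_1$ vanish outside $\tilde S$. On $\tilde S$, it equals $\mathbf w-\mathbf f(\tilde{\mathbf x}_{\tilde S})Z$ if $\|\mathbf u'\|<n\|\tilde{\mathbf x}\|$, and $\mathbf w$ otherwise.

Index the rows of $\mathbf B$ by pairs $(h,i)$, and define

$$\psi=\prod_{h:\ \phi_h\text{ injective on }\tilde S}\ \prod_{j\in\tilde S}\mathrm{sgn}\big(u''_{h,\phi_h(j)}\,u'''_{h,\phi_h(j)}\big).$$

The final estimator is

$$\hat{\mathbf x}=\psi\,\hat{\mathbf x}_1+(1-\psi)\,\hat{\mathbf x}_0.\tag{14}$$

Conditionally on $\mathbf u'$, the $L^4$ norms of $\mathbf w$ and $Z$ are $O(\sqrt\tau)$ and $O(\tau)$, whether or not $\tilde S$ is correct. Also $\|\mathbf f(\mathbf z)\|\le m/(\kappa_1\|\mathbf z\|)$. Whenever it is used, the coefficient of $Z$ thus has norm at most $mn/(\kappa_1\|\mathbf u'\|)$.

A noncentral chi-squared variable stochastically dominates the central one, so $\mathbb E\|\mathbf u'\|^{-4}\le\alpha^4/(v^2(R-2)(R-4))$. It follows that

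$$\mathbb E\|\hat{\mathbf x}_1\|^4\le n^{O(1)}v^2.\tag{15}$$

Together with Lemma 2, this shows that (14) has MSE at most $v\exp(O(\ln^3n\ln\ln n))$ throughout $\mathcal X_s$.

### B.2 The mean

Condition on $\mathbf u'$. Then $\psi$ is independent of $(\hat{\mathbf x}_0,\hat{\mathbf x}_1)$. Its factors are independent, and each is a product of two i.i.d. signs. Its conditional mean $\bar\psi$ therefore lies in $[0,1]$. Let $S$ be the support of $\mathbf x$.

If $\tilde S\ne S$, choose $j\in\tilde S\setminus S$ and a map $\phi_h$ that is injective on $S\cup\tilde S$. Then $(\mathbf B_h\mathbf x)_{\phi_h(j)}=0$, so one factor of $\psi$ has mean zero. Hence $\bar\psi=0$, and the conditional mean of (14) is $g_0\mathbf x$.

If $\tilde S=S$, then $\mathbf w\sim\mathcal N(\mathbf x_S,v\mathbf G)$ and $\mathbb E\hat v=v$. Thus $\mathbb EZ=0$, and the conditional mean of (14) is $(\bar\psi+(1-\bar\psi)g_0)\mathbf x$.

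Averaging over $\mathbf u'$ proves (a).

### B.3 The MSE

Let $|S|=s$ and $\beta\ge\ln^7n$. Put $\boldsymbol\zeta=\mathbf u'-\mathbf B\mathbf x$, $\boldsymbol\Delta=\tilde{\mathbf x}-\mathbf x$ and $\epsilon=(\ln n)^{-1/4}$. Consider the event

$$\mathcal E=\{\|\boldsymbol\Delta\|\le\epsilon x_{\min},\ \ \|\boldsymbol\zeta\|\le x_{\min},\ \ \psi=1\}.$$

By (7) and the definition of $\tilde{\mathbf x}$,

$$\|\boldsymbol\Delta\|^2\le\|\mathbf B\boldsymbol\Delta\|^2\le2\boldsymbol\zeta^{\mathrm T}\mathbf B\boldsymbol\Delta\le2\sqrt{2s}\,\|\mathbf B^{\mathrm T}\boldsymbol\zeta\|_\infty\|\boldsymbol\Delta\|.$$

The entries of $\mathbf B^{\mathrm T}\boldsymbol\zeta$ have variance $Hv/\alpha^2$. The first condition in $\mathcal E$ implies $\tilde S=S$, and then each measurement used in $\psi$ has mean $x_j$ for some $j\in S$. Gaussian tail bounds give, for some $c>0$ and all large $n$,

$$\Pr(\mathcal E^c)\le2ne^{-\epsilon^2\alpha^2\beta/(16sH)}+2Re^{-\alpha^2\beta/(2R)}+2sHe^{-\alpha^2\beta/2}\le e^{-c\ln^{7/2}n}.$$

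The estimator $\hat{\mathbf x}_0$ is independent of $\mathcal E$. Lemma 2, (15) and the Cauchy–Schwarz inequality therefore yield

$$\mathbb E\big[\|\hat{\mathbf x}-\mathbf x\|^2\mathbf 1_{\mathcal E^c}\big]\le v\Big(n^{O(1)}\Pr(\mathcal E^c)^{1/2}+e^{O(\ln^3n\ln\ln n)}\Pr(\mathcal E^c)\Big)=o(v).\tag{16}$$

Now condition on values of $\mathbf u',\mathbf u'',\mathbf u'''$ in $\mathcal E$. For large $n$, (7) gives $\|\mathbf u'\|<n\|\tilde{\mathbf x}\|$. Thus $\hat{\mathbf x}$ vanishes off $S$ and equals $\mathbf w-\mathbf f(\tilde{\mathbf x}_S)Z$ on $S$.

The variables $\mathbf w$ and $\hat v$ are independent, so

$$\mathrm{Cov}(\mathbf w,Z)=2\sigma_e^2v\,\mathbf G\mathbf x_S,$$

$$\mathrm{Var}\,Z=\sigma_e^4\big(4v\,\mathbf x_S^{\mathrm T}\mathbf G\mathbf x_S+2v^2\,\mathrm{tr}\,\mathbf G^2\big)+(1+\sigma_e^2\,\mathrm{tr}\,\mathbf G)^2\,\mathrm{Var}\,\hat v.$$

By (4), $\mathrm{Var}\|\mathbf y_c\|^2=2v^2(m_c+O(n^{-2}))$, and hence $\mathrm{Var}\,\hat v=(2+o(1))v^2/m$. Moreover, $\sigma_e^2\le v/\|\mathbf x\|^2\le1/\beta$. Therefore

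$$\mathrm{Var}\,Z=(1+o(1))V_0,\qquad V_0=\frac{2v}m\big(v+2m\sigma_e^4\mathbf x_S^{\mathrm T}\mathbf G\mathbf x_S\big),$$

and $\mathrm{Cov}(\mathbf w,Z)=V_0\,\mathbf f(\mathbf x_S)$.

Since $\mathbf G$ has bounded condition number, $\|\mathbf f(\tilde{\mathbf x}_S)-\mathbf f(\mathbf x_S)\|=O(\epsilon)\|\mathbf f(\mathbf x_S)\|$. The conditional MSE is consequently

$$v\,\mathrm{tr}\,\mathbf G-(1+o(1))V_0\|\mathbf f(\mathbf x_S)\|^2.$$

Here $V_0\|\mathbf f(\mathbf x_S)\|^2$ has the form of the subtracted term in (3) and is at most $v/\kappa_1$. By (16) and the Sherman–Morrison formula,

$$\mathrm{mse}(\hat{\mathbf x})=v\,\mathrm{tr}\Big[\big(\mathbf G^{-1}+2m\sigma_e^4\mathbf x_S\mathbf x_S^{\mathrm T}/v\big)^{-1}\Big]+o(v).$$

The trace is at least $(s-1)/\kappa_2$ by eigenvalue interlacing. Finally, $\mathbf G^{-1}\preceq\mathbf A_S^{\mathrm T}\mathbf A_S\preceq(1+o(1))\mathbf G^{-1}$. Replacing $\mathbf G^{-1}$ by $\mathbf A_S^{\mathrm T}\mathbf A_S$ changes the trace by a factor $1+o(1)$ and gives (3). This proves (b). ∎

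## Appendix C: Proof of Theorem 4

Let $Q(\mathbf x)$ list the quadratic forms $Q_{pq}(\mathbf x)=\mathbf x^{\mathrm T}\mathbf K_{pq}\mathbf x$ with $p=q$ or $(p,q)\in\Gamma$. Put $\Psi(\mathbf x)=(\mathbf A\mathbf x,Q(\mathbf x))$, regarded as a map on $\mathbb C^n$.

### C.1 Injectivity of the differential

It is first shown that $D\Psi(\mathbf z)$ is injective at every nonzero complex $\mathbf z$ with fewer than $s$ nonzero entries.

In case (b), $\mathbf z$ is a multiple of some $\mathbf e_j$. Every nonzero $\mathbf h\in\ker\mathbf A$ then has $\mathbf z^{\mathrm T}\mathbf h\ne0$, as required.

In case (a), the claim is immediate if $\mathrm{rank}(\mathbf A)=n$. Otherwise consider the pairs $([\mathbf z],[\mathbf h])$, where $\mathbf z$ is as above and $\mathbf h$ is a nonzero complex null vector of $\mathbf A$. They form a projective variety of dimension

$$(s-2)+(n-\mathrm{rank}(\mathbf A)-1)<m+|\Gamma|.$$

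For each pair, the equation $DQ(\mathbf z)\mathbf h=0$ imposes one nontrivial linear condition on each of the $m+|\Gamma|$ quadratic forms, because $\mathbf z\mathbf h^{\mathrm T}+\mathbf h\mathbf z^{\mathrm T}\ne\mathbf 0$. The lists $Q$ for which some pair satisfies the equation thus lie in a proper complex algebraic subset, whose real points have measure zero. The linear map $\mathbf K\mapsto Q$ is surjective, so the claim holds for almost every $\mathbf K$.

### C.2 A polynomial identity

This step uses the standard embedding criterion for finite maps [12, Lecture 14], whose argument is included.

Let $X$ be the variety of complex $s$-sparse vectors and $\mathcal R$ its graded coordinate ring. Let $\Lambda\subset\mathcal R$ be the graded subalgebra generated by the components of $\Psi$. The spark condition makes $\Psi$ injective on $X$. In particular, $\Psi$ vanishes on $X$ only at the origin. By the Nullstellensatz and the graded Nakayama lemma, $\mathcal R$ is a finite $\Lambda$-module.

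Take $\mathbf z\in X\setminus\{\mathbf 0\}$, with maximal ideal $\mathfrak m\subset\mathcal R$, and put $\mathfrak p=\mathfrak m\cap\Lambda$. The differential $D\Psi(\mathbf z)$ is injective on the Zariski tangent space of $X$. At points with $s$ nonzero entries this follows from the spark condition, and at the other points it follows from C.1. Hence $\mathfrak p$ spans $\mathfrak m/\mathfrak m^2$.

The only zero of $\mathfrak p\mathcal R$ is $\mathbf z$, so Nakayama's lemma gives $\mathfrak p\mathcal R=\mathfrak m$. Thus $\mathcal R=\Lambda+\mathfrak p\mathcal R$, and a second application of the lemma gives $(\mathcal R/\Lambda)_{\mathfrak p}=0$.

By finiteness, every maximal ideal of $\Lambda$ comes from a point of $X$. The finite module $\mathcal R/\Lambda$ is therefore supported at most at the origin, and so it has finite dimension. Since it is graded, it vanishes in all large degrees. Consequently there are an integer $d\ge1$ and polynomials $P_k$ with

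$$x_k\,Q_{11}(\mathbf x)^d=P_k(\mathbf A\mathbf x,Q(\mathbf x)),\qquad\mathbf x\in\mathcal X_s,\quad k=1,\dots,n.\tag{17}$$

Taking real parts makes their coefficients real.

### C.3 The estimator

An entry of $\mathbf A\mathbf x$ is estimated without bias from one snapshot. From two snapshots $\mathbf y,\mathbf y'$, the form $Q_{pq}(\mathbf x)$ is estimated without bias by

$$\sigma_e^{-2}\Big[\tfrac12(y_p-y_p')(y_q-y_q')-\sigma_n^2\delta_{pq}\Big].$$

Using separate snapshots for the factors of each monomial gives an unbiased, finite variance estimator of the right side of (17).

Another $4d+1$ pairs of snapshots provide an independent variable $W\sim\Sigma_{11}(\mathbf x)\chi^2_{4d+1}$. A constant multiple of $W^{-d}$ has mean $\sigma_e^{2d}\Sigma_{11}(\mathbf x)^{-d}$ and finite variance. Multiply the two estimators, and define the product to be zero when $W=0$. For $\mathbf x\ne\mathbf 0$, its mean is

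$$\left(\frac{\sigma_e^2Q_{11}(\mathbf x)}{\sigma_e^2Q_{11}(\mathbf x)+\sigma_n^2}\right)^dx_k,$$

and for $\mathbf x=\mathbf 0$ its mean is zero. The gain is positive, does not depend on $k$, and equals one when $\sigma_n=0$. ∎
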